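# Tail's End: Which Graphs Have No Surprisingly Dense Subgraph?

Claude

*Autonomous unpublished manuscript*

## Abstract

Imagine being told that no subgraph of some network is suspiciously dense. Could that be true? TellTail scores a node set by estimating the probability that a random set of the same size has at least as many edges. We ask which graphs raise no alarm when this probability is computed exactly. For fixed $\varepsilon>0$, every large simple graph on $n$ nodes either has a subgraph with probability at most $n^{-c\sqrt n}$, where $c=c(\varepsilon)>0$, or becomes a balanced complete multipartite graph after deleting at most $\varepsilon n$ nodes. The exponent is optimal up to the constant, as we show by an example for every square $n$. Our main tool is a new inequality: the probability that a quadratic polynomial in independent fair bits attains its maximum is exponentially small in its off-diagonal rank. We also obtain (a) the same threshold for the degree-adjusted score, with a larger class of exceptions, (b) a bound on the number of maximum cuts of a graph, and (c) a proof that the exact score is size-biased on graphs of linear off-diagonal rank.

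## Introduction

How surprising must the most surprising subgraph of a graph be? Can a graph be so evenly built that nothing in it stands out?

Hooi et al. (2020) judge a node set $S$ by the chance $p(S)$ that a random set of the same size is at least as dense. They approximate this chance with a Generalized Pareto tail and then search for the set with the best score. The aim is to clear ordinary subgraphs and flag the rest. It is therefore natural to ask when the exact score can clear a whole graph.

Empty and complete graphs are cleared, and complete bipartite graphs with equal sides nearly are. One might expect every graph far from such examples to contain a set with $p(S)\le e^{-\Omega(n)}$. This is false. The true threshold is $n^{-\Theta(\sqrt n)}$, and the square root has the same source as the classical bound on the number of equiangular lines.

This paper contributes the following.

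- **Threshold:** A large simple graph with no subgraph of probability at most $n^{-c\sqrt n}$ is within $\varepsilon n$ node deletions of a balanced complete multipartite graph (Theorems 1 and 2). For the degree-adjusted score, unequal parts and isolated nodes must also be allowed.
- **Tightness:** For square $n$, a graph defined on a grid shows that the exponent has the right order for both scores (Theorem 3).
- **Inequality:** We bound the probability that a real quadratic polynomial in fair bits attains its maximum, with exponents that are optimal up to constants (Theorem 4).
- **Consequences:** We derive bounds for weighted graphs and for maximum cuts. We also show that, with high probability, the exact score prefers a set of linear size to a planted clique of sublinear size in a dense random graph (Corollaries 1–3).

All results concern the exact probabilities, not their fitted approximations. Full proofs are in the supplementary material after the references.

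## Related Work

**Probabilistic scores:** Jiang et al. (2016) score subgraphs against an Erdős–Rényi model. Hooi et al. (2020) instead use random subsets of the observed graph, which is the null model studied here.

**Anticoncentration:** Edge statistics (Alon et al. 2020) and quadratic Littlewood–Offord theory (Kwan and Sauermann 2023) bound the probability of every single value of a quadratic polynomial. Inverse theorems relate large point probabilities to low rank (Kwan and Sauermann 2020; Jin, Kwan, Sauermann, and Wang 2025). Kwan et al. (2023) obtain the sharp order $n^{-3/2}$ for Ramsey graphs. An edge count takes fewer than $n^2$ values, so no bound covering all values can go below $n^{-2}$. We treat only the largest value and obtain far smaller probabilities. Our use of two independent copies follows the decoupling method of Costello, Tao, and Vu (2006).

**Positive discrepancy:** The closest structural results measure how far the edge count of a subgraph can exceed its expectation (Räty, Sudakov, and Tomon 2023; Jin, Milojević, Tomon, and Zhang 2025). Sharp bounds are now known for graphs that are $\Omega(n^2)$ edge edits from every Turán graph (Janzer, Tomon, and Yip 2026; Yip 2026). Entrywise products of matrices are central there, as they are here. We bound the rarity of the densest sets rather than their excess, and we measure distance by node deletions. This distance is finer: our extremal graph is within $n^{3/2}$ edge edits of a complete graph.

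**Spectral characterizations:** Graphs with one positive eigenvalue are complete multipartite apart from isolated nodes (Smith 1970). Bolla et al. (2015) give the corresponding result for modularity matrices. We reach the same class from a counting hypothesis.

## Background: Anticoncentration of Vector Sums

We use one bound for linear functions of random bits. Put $\gamma_1=1/2$, and $\gamma_M=M^{-1/(2M)}$ for even $M\ge2$.

**Property 1.** *Let $M$ be $1$ or even. Split real vectors $v_1,\dots,v_N$ into $M$ groups, possibly empty, whose spans have dimensions $r_1,\dots,r_M$. If the $z_i$ are independent fair bits, then $\sum_i z_iv_i$ takes any given value with probability at most $\gamma_M^{\,r_1+\dots+r_M}$.*

The case $M=1$ is due to Odlyzko (1988). The even case is Theorem 1.11 of Ferber, Jain, and Zhao (2022), combined with $2^{-M}\binom{M}{M/2}\le M^{-1/2}$.

## Problem Definition

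Table 1 lists our notation. Graphs are simple unless we say that they are weighted. Statements about adjusted mass assume $m>0$.

| Symbol | Meaning |
|---|---|
| $G=(V,E)$, $n$, $m$ | Graph, number of nodes, number (or total weight) of edges |
| $A$, $d$ | Adjacency matrix, degree vector |
| $B$ | Modularity matrix $A-dd^T/(2m)$ |
| $e(S)$ | Mass $\frac12x^TAx$, where $x$ is the indicator of $S$ |
| $\tilde e(S)$ | Adjusted mass $\frac12x^TBx$ |
| $\tau(G)$ | Fewest node deletions that leave a complete multipartite graph |

Table 1: Notation.

**Definition 1 (Exact scores).** *For $S\subseteq V$ and a uniformly random set $T$ of size $|S|$, let*
$$p(S)=\Pr[e(T)\ge e(S)],\qquad \tilde p(S)=\Pr[\tilde e(T)\ge\tilde e(S)].$$
*Let $\pi(G)$ and $\tilde\pi(G)$ be their minima over sets of size $\lfloor n/2\rfloor$.*

Thus $\pi(G)$ is the fraction of half-size sets that have maximum mass. By a **Turán graph** we mean a complete multipartite graph with equal parts. This includes empty and complete graphs.

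**Problem 1 (Unavoidable Surprise).**
**Given:** *$n$ and $\varepsilon>0$.*
**Find:** *the largest value of $\min_S p(S)$ among $n$-node graphs with no induced Turán graph on at least $(1-\varepsilon)n$ nodes.*

## Proposed Approach

### Introductory Example

In the complete bipartite graph $K_{a,a}$, the densest sets of each size are those split as evenly as possible between the sides. An even split is also the likeliest of at most $a+1$ splits. Hence $p(S)\ge1/(a+1)$ for every $S$, which is why Problem 1 excludes Turán graphs.

Now let $R_t$ be the graph on the cells of a $t\times t$ grid, in which two cells are adjacent if they differ in both row and column. The densest sets are those spread evenly over the rows and over the columns. This imposes only $2t=2\sqrt n$ conditions, each costing a polynomial factor in probability. Yet $R_t$ has no large induced complete multipartite subgraph. We will show that no graph far from the Turán graphs hides its dense subgraphs substantially better.

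### From Ties to Rank

**Definition 2 (Blocks).** *An $r$-**block** of a symmetric matrix $W$ is a pair $(I,J)$ of disjoint $r$-sets with $W_{I,J}$ nonsingular. Blocks are **disjoint** if they share no index. The **off-diagonal rank** $\rho(W)$ is the largest $r$ for which an $r$-block exists.*

The argument has three stages.

1. If many sets tie for the maximum, then $A$ cannot have many disjoint large blocks. So, after deleting a few nodes, $A$ agrees off the diagonal with a matrix $L$ of rank $r\ll\sqrt n$.
2. The off-diagonal entries of $L$ are $0$ or $1$. This forces all but $O(r^2)$ diagonal entries to be $0$ or $1$ as well. The idea is that of Gerzon's bound for equiangular lines (see Lemmens and Seidel 1973).
3. The average of many suitably chosen maximizers lies well inside the cube in most coordinates. Low rank lets us round nearby points at little cost. So the mass must be nearly concave, and this forces the multipartite structure.

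## Theoretical Results

### The Threshold

**Theorem 1 (Unavoidable Surprise).** *There are absolute constants $c>0$ and $\tau_0$ such that every simple graph with $\tau=\tau(G)\ge\tau_0$ satisfies*
$$\pi(G)\le\tau^{-c\sqrt\tau}.$$

**Theorem 2 (Exceptions).** *For every $\varepsilon\in(0,1)$ there are $c>0$ and $n_0$ such that the following holds for simple graphs with $n\ge n_0$.*

*(a) If $\pi(G)>n^{-c\sqrt n}$, then deleting at most $\varepsilon n$ nodes leaves a Turán graph.*

*(b) If $\tilde\pi(G)>n^{-c\sqrt n}$, then deleting at most $\varepsilon n$ nodes leaves a complete multipartite graph together with isolated nodes.*

The larger class in (b) is needed. Take $K_{a,b}$ together with some isolated nodes, where all three classes have even size. A set with $s_1$ and $s_2$ nodes on the two sides has adjusted mass $-(bs_1-as_2)^2/(4ab)$. Halving each class attains the maximum $0$, and is the likeliest of at most $(n+1)^2$ ways to divide a half-size set among the classes. So $\tilde\pi\ge(n+1)^{-2}$.

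**Theorem 3 (Tightness).** *Let $n=t^2$ with $t\ge2$. In $R_t$, every set $S$ satisfies*
$$p(S)=\tilde p(S)\ge e^{-2}n^{-\sqrt n}.$$
*Every induced subgraph of $R_t$ that is complete multipartite apart from isolated nodes has at most $2\sqrt n$ nodes.*

So for fixed $\varepsilon\in(0,1)$ and large square $n$, the answer to Problem 1 is $n^{-\Theta(\sqrt n)}$.

### The Endpoint Inequality

**Theorem 4 (Endpoint Inequality).** *Let $f(x)=\frac12x^TWx+b^Tx$, where $W$ is real and symmetric. Let $P$ be the fraction of points of $\{0,1\}^U$ that maximize $f$.*

*(a) If $W$ has an $r$-block, then $P\le(7/8)^{r/2}$.*

*(b) If $W$ has $M$ disjoint $r$-blocks, with $M\ge2$ even, then $P\le M^{-r/20}$.*

Both exponents have the right order. For (a), the function $-\sum_{i\le r}x_iy_i$ has $P=(3/4)^r$. For (b), take $r$ disjoint groups of $2M$ variables, and let $f=-\sum_i(\sigma_i-M)^2$, where $\sigma_i$ is the sum of group $i$. Then $P\ge(4M)^{-r/2}$.

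### Consequences

**Corollary 1 (Weighted Graphs).** *For arbitrary real edge weights, with $\rho=\rho(A)$,*
$$\pi(G),\ \tilde\pi(G)\le(2\rho+1)^2(7/8)^{(\rho-2)/2}.$$
*If the edges of nonzero weight contain a matching of size $\nu$, and every subgraph they form has average degree at most $\kappa$, then $\rho\ge\nu/(2\kappa+1)$.*

One motivation for probabilistic scores is that they can be compared across sizes. The exact score has a size bias of its own.

**Corollary 2 (Size Bias).** *For every $\alpha>0$ there is $\delta>0$ such that, if $n$ is large and $\rho(A)\ge\alpha n$, then every minimizer of $p$ or $\tilde p$ has between $\delta n$ and $(1-\delta)n$ nodes. With probability tending to $1$, this applies to an Erdős–Rényi graph with fixed edge probability in $(0,1)$ and a planted clique of size $o(n)$.*

**Corollary 3 (Maximum Cuts).** *Let $\tau'$ be the fewest node deletions that turn a simple graph into a disjoint union of cliques. If $\tau'\ge\tau_0$, the graph has at most $2^n\tau'^{-c\sqrt{\tau'}}$ maximum cuts, with $c$ and $\tau_0$ absolute constants. For even $t$, the complement of $R_t$ has $\tau'\ge n-2\sqrt n$ and at least $2^nn^{-O(\sqrt n)}$ maximum cuts.*

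## Conclusion

We asked which graphs the exact TellTail score can clear entirely. Our findings are:

- **Threshold:** Among large simple graphs, only those close to Turán graphs can avoid a subgraph of probability at most $n^{-c\sqrt n}$. A similar statement holds for the adjusted score.
- **Tightness:** The graphs $R_t$ match this exponent up to a constant.
- **Inequality:** Many ties at the maximum of a quadratic force low off-diagonal rank.
- **Consequences:** On graphs of linear off-diagonal rank, some subgraph is always exponentially significant, and the most significant one has linear size.

Our proofs do not give an efficient algorithm for finding these subgraphs. We also do not know the best form of Theorem 1 when $\tau=o(n)$.

## Supplementary Material

### Proof of Theorem 4

Let the blocks be $(I_a,J_a)$ for $a=1,\dots,M$, with $M=1$ in part (a). Put $I=\bigcup_aI_a$ and $J=\bigcup_aJ_a$.

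Fix the coordinates outside $I\cup J$. Any maximizer consistent with this choice maximizes the restricted quadratic. So it suffices to treat $U=I\cup J$. Write
$$f(x,y)=f_1(x)+f_2(y)+x^TCy,\qquad C=W_{I,J}.$$
If $(x,y)$ and $(x',y')$ are maximizers, then
$$(x-x')^TC(y-y')=f(x,y)+f(x',y')-f(x,y')-f(x',y)\ge0.\tag{1}$$

**Two copies.** Draw $(x,y)$ and $(x',y')$ independently and uniformly. Both are maximizers with probability $P^2$. Condition on the sum $x+x'$ and the difference $y-y'$, and put
$$I'=\{i:x_i\ne x_i'\},\qquad J'=\{j:y_j=y_j'\}.$$
These are independent uniformly random subsets of $I$ and $J$. Under the conditioning, $z=(x_{I'},y_{J'})$ is uniform on $\{0,1\}^{I'\cup J'}$ and determines both points. Let $Z$ be the set of values of $z$ for which both points are maximizers.

Suppose two members of $Z$ differ by $(\xi,\zeta)$. Then their first points differ by $(\xi,\zeta)$, and their second points differ by $(-\xi,\zeta)$. Applying (1) to both pairs gives
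$$Q(\xi,\zeta):=\xi^TC_{I',J'}\zeta=0.$$
If $Z$ is nonempty, fix $z_0\in Z$. The form $Q$ vanishes at $z_1-z_0$, $z_2-z_0$ and $z_1-z_2$ for all $z_1,z_2\in Z$. By polarization, it vanishes on all of $X=\operatorname{span}(Z-z_0)$.

**Bounding $Z$.** Let $r_a$ be the rank of $C_{I_a\cap I',\,J_a\cap J'}$. A nonsingular $r_a\times r_a$ submatrix of it defines a coordinate subspace of dimension $2r_a$ on which $Q$ is nondegenerate. This subspace meets $X$ in dimension at most $r_a$. Hence the coordinate vectors of block $a$ span at least $r_a$ dimensions in $\mathbb R^{I'\cup J'}/X$.

All points of $Z$ have the same image in this quotient. Property 1 gives
$$\Pr[z\in Z]\le\gamma_M^{\,r_1+\dots+r_M}.$$

**Averaging.** The $r_a$ are independent. Given $I'$, the matrix $C_{I_a\cap I',\,J_a}$ has $|I_a\cap I'|$ linearly independent columns, and each lies in $J'$ independently with probability $1/2$. So
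$$\mathbb E\,\gamma_M^{r_a}\le\mathbb E\Big(\frac{1+\gamma_M}2\Big)^{|I_a\cap I'|}=\Big(\frac{3+\gamma_M}4\Big)^r,$$
and therefore $P^2\le\big((3+\gamma_M)/4\big)^{rM}$.

For $M=1$ this is (a). For even $M$, put $s=\ln M/(2M)<0.2$. Then $1-\gamma_M=1-e^{-s}\ge0.9s$, so $P^2\le\exp(-0.9srM/4)\le M^{-r/10}$. ∎

### Sets of Fixed Size

A **slice** of $\{0,1\}^U$ consists of the points with a given coordinate sum $j$. The maximizers of $f$ on a slice are the maximizers of $f-\Gamma(\mathbf 1^Tx-j)^2$ on the whole cube, for large $\Gamma$. This changes $W$ by a matrix of rank one. We will use the following consequence.

$(\ast)$ *If $W-A$ has rank at most one, then every $r$-block of $A$ contains an $(r-2)$-block of the penalized matrix.*

**Lemma 1.** *Let $U\subseteq V$ and $u=|U|$. Suppose that, for every $b$, the function $\frac12x^TA_{U,U}x+b^Tx$ has at most $\beta2^u$ maximizers on each slice. Then $\pi(G)\le(u+1)^2\beta$. The same holds with $B$ and $\tilde\pi$.*

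*Proof.* Write $c_k=\binom k{\lfloor k/2\rfloor}$. There are at most $u+1$ values of $|S\cap U|$, and for each there are at most $c_{n-u}$ choices of $S\setminus U$. Fixing $S\setminus U$ changes only the linear and constant terms of the objective on $U$. So at most $(u+1)c_{n-u}\beta2^u$ half-size sets are maximizers. Finally, $c_n\ge c_{n-u}c_u\ge c_{n-u}2^u/(u+1)$. ∎

**Proof of Corollary 1.** The bound is trivial for $\rho\le2$. Otherwise let $U$ be the $2\rho$ nodes of a largest block, and apply $(\ast)$, Theorem 4(a) and Lemma 1.

For the second claim, join two matching edges if some edge runs between them. The $2\nu$ matched nodes span at most $\kappa\nu$ edges, so this auxiliary graph has average degree at most $2\kappa$. By Turán's theorem it has an independent set of size at least $\nu/(2\kappa+1)$. This is an induced matching, and it gives a nonsingular diagonal block. ∎

### Many Ties Force Near-Concavity

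**Lemma 2.** *For $\eta\in(0,1)$ and $K\ge0$, the following holds with $c=\sqrt\eta/100$ and all large $u$. Let $A$ be the adjacency matrix of a simple graph on a $u$-set $U$. Let $g\in[-K,K]^U$ and $W=A-gg^T$. Suppose that some $f(x)=\frac12x^TWx+b^Tx$ has more than $2^uu^{-c\sqrt u}$ maximizers on some slice.*

*Then there is $U'\subseteq U$ with $|U'|\ge(1-\eta)u$ such that $w^TWw\le\eta u$ for every $w\in[-1,1]^U$ that is supported on $U'$ and has coordinate sum zero.*

*Proof.* Let $r=\lfloor\sqrt{\eta u}/2\rfloor$, and let $M$ be the largest even integer at most $\sqrt{\eta u}/4$.

**Step 1: low rank.** Suppose $A$ had $M$ disjoint $r$-blocks. By $(\ast)$ and Theorem 4(b), the number of maximizers would be at most
$$2^uM^{-(r-2)/20}=2^uu^{-(1+o(1))\sqrt{\eta u}/80},$$
contrary to the hypothesis. So a maximal family of disjoint $r$-blocks has fewer than $M$ members. Delete their nodes.

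Among the remaining nodes, take a largest block $(I,J)$. Its size $r'$ is less than $r$. Delete its nodes too, leaving a set $U_1$. At most $2rM\le\eta u/4$ nodes have been deleted. Define
$$L=A_{U_1,J}\,A_{I,J}^{-1}\,A_{I,U_1},$$
with $L=0$ if $r'=0$. For distinct $v,v'\in U_1$, the submatrix with rows $I\cup\{v\}$ and columns $J\cup\{v'\}$ is singular. Its Schur complement therefore vanishes, which says that $L_{vv'}=A_{vv'}$. So $L$ is symmetric, has rank at most $r'$, and agrees with $A$ off the diagonal.

**Step 2: the diagonal.** Let $\circ$ denote the entrywise product. The matrix $L\circ L-L$ is diagonal and has rank at most $r'^2+r'\le r^2\le\eta u/4$. So at most $\eta u/4$ nodes have $L_{vv}\notin\{0,1\}$. Delete them, leaving $U_2$, and restrict $L$ and $g$ to $U_2$.

Now $L$ is a $0/1$ matrix of rank less than $r$, and it differs from $A_{U_2,U_2}$ by a nonnegative diagonal matrix.

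**Step 3: an interior point.** Classify the maximizers $x$ by their restriction to $U\setminus U_2$ and by the vector $Lx_{U_2}$. This vector is determined by fewer than $r$ of its entries, each in $\{0,\dots,u\}$. So some class, viewed as a set $\mathcal C\subseteq\{0,1\}^{U_2}$, satisfies
$$\log_2|\mathcal C|\ge|U_2|-O(\sqrt u\log u).$$

Let $\bar x$ be the average of $\mathcal C$. By subadditivity of entropy, $\log_2|\mathcal C|$ is at most the sum of the binary entropies of the $\bar x_v$. Each $\bar x_v\notin[1/4,3/4]$ has binary entropy below $0.82$. Hence
$$U'=\{v\in U_2:\bar x_v\in[1/4,3/4]\}$$
has at least $(1-\eta)u$ nodes when $u$ is large.

Fix the coordinates outside $U_2$ as in this class. Since $x_v^2=x_v$, the function $f$ agrees on $\{0,1\}^{U_2}$, up to a constant, with
$$F(x)=\tfrac12x^TL'x+\ell^Tx,\qquad L'=L-gg^T,$$
for some vector $\ell$. The points of $\mathcal C$ have a common coordinate sum $j'$, and they attain the maximum $F^*$ of $F$ on that slice.

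The set $\{x:Lx=L\bar x\}$ contains $\mathcal C$. On this set $x^TLx$ is constant, so $F$ is concave there. Hence $F(\bar x)\ge F^*$.

**Step 4: rounding.** Let $w$ be as in the statement. Both points $\bar x\pm w/4$ lie in $[0,1]^{U_2}$ and have coordinate sum $j'$. One of them, say $z$, satisfies
$$F(z)\ge F^*+w^TL'w/32.$$
The function $F$ is constant on the polytope
$$\{x\in[0,1]^{U_2}:L'x=L'z,\ \ell^Tx=\ell^Tz,\ \mathbf 1^Tx=j'\}.$$
Since $L'$ has rank at most $r$, a vertex of this polytope has at most $r+2$ fractional coordinates.

Starting from such a vertex, apply pipage rounding (Ageev and Sviridenko 2004). Choose two fractional coordinates and move them by equal and opposite amounts, in a direction in which the derivative of $F$ is nonnegative, until one becomes integral. The entries of $L'$ are at most $1+K^2$ in absolute value, so each move loses at most $2(1+K^2)$. Exactly one fractional coordinate can never remain, because the sum is an integer.

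We reach a $0/1$ point of the slice after at most $r+2$ moves. Hence $F^*\ge F(z)-2(1+K^2)(r+2)$. For large $u$ this gives
$$w^TWw\le w^TL'w\le64(1+K^2)(r+2)\le\eta u.\qquad∎$$

### Proof of Theorem 1

Call three nodes a **bad triple** if they span exactly one edge. A graph is complete multipartite if and only if it has no bad triple. Deleting a maximal disjoint family of bad triples destroys all of them. So $G$ has $N=\lceil\tau/3\rceil$ disjoint bad triples. Let $U$ be their union and $u=3N$.

**Claim.** *There is an absolute $c_1>0$ such that, for large $u$ and every $b$, the function $\frac12x^TA_{U,U}x+b^Tx$ has at most $2^uu^{-c_1\sqrt u}$ maximizers on each slice.*

Take $c_1$ from Lemma 2 with $g=0$ and $\eta=1/12$. If the claim fails, the resulting set $U'$ misses at most $N/4$ nodes. So it contains at least $3N/4$ of the triples.

For each such triple, let $y_i$ equal $1/2$ on the two adjacent nodes, $-1$ on the third, and $0$ elsewhere. Then $y_i$ has sum zero and $y_i^TAy_i=1/2$. With independent random signs, $w=\sum_i\pm y_i$ satisfies
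$$\mathbb E\,w^TAw\ge3N/8>N/4=\eta u.$$
This contradicts Lemma 2 and proves the claim.

Lemma 1 now gives $\pi(G)\le(u+1)^2u^{-c_1\sqrt u}$. For large $\tau$ this is at most $\tau^{-c_1\sqrt\tau/2}$. ∎

### Proof of Theorem 2(a)

Put $\lambda=\varepsilon/20$ and $\eta=\lambda^2$. If $c$ is small enough, Theorem 1 gives a set $D$ with $|D|\le\eta n$ such that $G-D$ is complete multipartite. Let $P_1,\dots,P_q$ be its parts with at least two nodes, and let $P_0$ be the union of its singleton parts.

Two nodes from each of $P_1,\dots,P_q$ give the $q\times q$ submatrix $\mathbf 1\mathbf 1^T-I$ on disjoint rows and columns. So $\rho(A)\ge q-1$, and Corollary 1 gives $q=O(\sqrt n\log n)$. Let $H$ be the complement of $G$.

**A typical maximizer.** Call $S$ **typical** if $\big||X\cap S|-|X\setminus S|\big|\le\eta n$ for each of the following sets $X$:

- every union of some of $P_0,\dots,P_q$;
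- for each $k=0,\dots,n$, the set of nodes outside $D$ with more than $k$ $H$-neighbors in $S\cap D$.

All these sets lie outside $D$ and are determined by $S\cap D$. By Hoeffding's inequality, a uniformly random subset of $V$ is atypical with probability at most $2(2^{q+1}+n+1)e^{-\eta^2n/2}$. Conditioning on size $\lfloor n/2\rfloor$ costs a factor of at most $n+1$. The result is $e^{-\Omega(n)}$, which is less than $\pi(G)$. So some densest half-size set $S$ is typical.

Write $s_i=|P_i\cap S|$ and $\Delta_i=\big||P_i|-2s_i\big|$. Applying typicality to the classes with $2s_i>|P_i|$, and then to the others, gives $\sum_i\Delta_i\le2\eta n$.

Let $\theta$ be the maximum degree of $H[S]$. Then $s_i\le\theta+1$ for $i\ge1$. Also, every node outside $S$ has at least $\theta$ $H$-neighbors in $S$. Otherwise, exchanging it for a node of degree $\theta$ in $H[S]$ would increase $e(S)$.

If $\theta=0$, then $|P_i|\le2+\Delta_i$ for $i\ge1$. So $P_0$ is a clique on at least $(1-3\eta)n-2q$ nodes, and we are done. Assume from now on that $\theta\ge1$.

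**Equalizing the parts.** Let $X$ be the set of nodes outside $D$ with more than $\lambda\theta$ $H$-neighbors in $S\cap D$. Counting edges of $H[S]$ gives $\lambda\theta|X\cap S|\le\theta|D|$. So $|X\cap S|\le\lambda n$, and typicality gives $|X\setminus S|\le2\lambda n$.

Delete $D$, and delete every $P_i$ with $P_i\setminus S\subseteq X$. These classes contain at most $2|X\setminus S|+\sum_i\Delta_i\le4\lambda n+2\eta n$ nodes.

Each surviving $P_i$ contains a node outside $S\cup X$. That node has at least $(1-\lambda)\theta$ $H$-neighbors in $S\setminus D$. Hence $i\ge1$ and $s_i\ge(1-\lambda)\theta$. In particular, at most $n/\theta$ parts survive.

Next delete the surviving parts with $|P_i|<(2-3\lambda)\theta$. Each has $\Delta_i\ge\lambda\theta$, and so $|P_i|\le2\Delta_i/\lambda$. Together they contain at most $4\lambda n$ nodes.

Finally, trim each remaining part to size $\lceil(2-3\lambda)\theta\rceil$. Since $|P_i|\le2(\theta+1)+\Delta_i$, part $i$ loses at most $3\lambda\theta+2+\Delta_i$ nodes. The total loss is at most $3\lambda n+2q+2\eta n$.

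What remains is a Turán graph. For large $n$, we have deleted at most $16\lambda n+2q\le\varepsilon n$ nodes. ∎

### Proof of Theorem 2(b)

Put $\eta=\varepsilon/1000$ and $U=\{v:d_v\le\sqrt{2m}/\eta\}$. At most $\eta\sqrt{2m}\le\eta n$ nodes lie outside $U$. On $U$ we have $B=A-gg^T$, where $g=d/\sqrt{2m}$ has entries at most $1/\eta$.

If $c$ is small enough, Lemma 1 shows that the hypothesis of Lemma 2 holds on $U$. We obtain $U'$ with $|V\setminus U'|\le2\eta n$ such that
$$w^TBw\le\eta n\quad\text{for all zero-sum } w\in[-1,1]^V \text{ supported on } U'.\tag{2}$$

**Obstructions.** Call a 4-set an **obstruction** if it induces two disjoint edges, a path, or a triangle with a pendant edge. A graph without obstructions has at most one component containing an edge. That component has no bad triple. Otherwise some node would be at distance exactly two from the edge of the triple, and together with an intermediate node it would form an obstruction. So a graph without obstructions is complete multipartite apart from isolated nodes.

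Suppose the conclusion of (b) fails. Then $G$ has more than $\varepsilon n/4$ disjoint obstructions, and at least $(\varepsilon/4-2\eta)n$ of them lie in $U'$.

The second largest eigenvalues of the three obstructions are $1$, $0.618\ldots$ and $0.311\ldots$. So the $i$-th obstruction in $U'$ supports a unit vector $y_i$ with $d^Ty_i=0$ and
$$y_i^TBy_i=y_i^TAy_i\ge0.3.$$

**Correcting the sums.** Let $\chi$ be the indicator of $U'$, and put $\mu_i=\mathbf 1^Ty_i/|U'|$. Then $|\mu_i|\le2/|U'|\le4/n$ and $\sum_i|\mu_i|\le1/2$. For every choice of signs, $w=\frac12\sum_i\pm(y_i-\mu_i\chi)$ is allowed in (2). Averaging over the signs gives
$$\sum_i(y_i-\mu_i\chi)^TB(y_i-\mu_i\chi)\le4\eta n.$$

We have $B\mathbf 1=0$, and each column of $B$ has $\ell_1$-norm at most $2n$. So $\|B\chi\|_1=\|B(\mathbf 1-\chi)\|_1\le4\eta n^2$. The $y_i$ have disjoint supports, and therefore
$$\sum_i2|\mu_i\,y_i^TB\chi|\le32\eta n,\qquad\sum_i\mu_i^2|\chi^TB\chi|\le8\eta n.$$
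It follows that $0.3(\varepsilon/4-2\eta)\le44\eta$. This is false for $\eta=\varepsilon/1000$. ∎

### Proof of Theorem 3

The graph $R_t$ is regular, so $p=\tilde p$. A $k$-set with row counts $a_i$ and column counts $b_j$ has mass
$$\binom k2-\sum_i\binom{a_i}2-\sum_j\binom{b_j}2.$$
Call the profile $(a,b)$ **balanced** if the $a_i$ differ by at most one and the $b_j$ differ by at most one. By convexity, any set with a balanced profile is densest.

We show that some balanced profile is a most frequent one. This kind of monotonicity is classical (see Brualdi 1980). Suppose $a_i\ge a_{i'}+2$. Fix the column counts and the contents of all other rows. This determines the $N$ columns in which exactly one of the rows $i,i'$ is occupied.

Row $i$ must take some number $s\ge N/2+1$ of these columns, which it can do in $\binom Ns$ ways. Moving one unit from $a_i$ to $a_{i'}$ replaces this count by $\binom N{s-1}\ge\binom Ns$. The same argument applies to columns. Repeating these moves reaches a balanced profile without ever decreasing the number of sets.

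There are at most $(t+1)^{2t}\le e^2n^{\sqrt n}$ profiles. So the densest $k$-sets form a fraction at least $e^{-2}n^{-\sqrt n}$ of all $k$-sets, for every $k$.

For the last statement, first suppose that an induced subgraph has an isolated cell. Then it lies within the row and column of that cell, and has fewer than $2t$ nodes. Otherwise it is complete multipartite and has no bad triple. A cell with one companion in its row and another in its column would form a bad triple. So each cell is alone in its row or alone in its column, and there are at most $2t$ cells. ∎

### Proofs of Corollaries 2 and 3

**Corollary 2.** By Corollary 1, some set has $p(S)\le e^{-c'n}$, where $c'>0$ depends only on $\alpha$. Every set has $p(S)\ge1/\binom n{|S|}$. For small $\delta$, this exceeds $e^{-c'n}$ unless $\delta n\le|S|\le(1-\delta)n$. The same argument applies to $\tilde p$.

In the random graph, choose two disjoint sets of $\lfloor n/3\rfloor$ nodes that avoid the clique. The submatrix between them has independent, identically distributed, nonconstant entries. Such a matrix is nonsingular with probability tending to $1$ (Komlós 1968). So we may take $\alpha=1/4$. ∎

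**Corollary 3.** Let $H$ be the complement of $G$, so that $\tau'=\tau(H)$. The cut defined by $S$ has size
$$2e_H(S)+\sum_{v\in S}d_v-|S|(|S|-1).$$
Take $U$ from the proof of Theorem 1, applied to $H$. Once $S\setminus U$ and $|S\cap U|$ are fixed, the Claim in that proof applies. So there are at most $2^n(u+1)u^{-c_1\sqrt u}$ maximum cuts, which gives the upper bound.

In the complement of $R_t$, a set with profile $(a,b)$ defines a cut of size $\sum_ia_i(t-a_i)+\sum_jb_j(t-b_j)$. For even $t$, this is largest when every count equals $t/2$. By the proof of Theorem 3, at least $\binom n{n/2}(t+1)^{-2t}=2^nn^{-O(\sqrt n)}$ sets have this profile. The bound on $\tau'$ is also from Theorem 3. ∎
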